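# Integrability conditions for Compound Random Measures with infinitely many components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a compound random measure (CoRM) with infinitely many components has uniformly bounded masses. The scores are latent Gaussian, a class which contains every finite-dimensional score distribution, every log-Gaussian process and every Gaussian copula process with a common marginal. The usual integrability condition requires the tail integral $N$ of the largest component of a jump to be integrable at zero. We show that, given a uniform bound on the marginals, integrability of $\log^2(e+N)$ is enough, and that the squared logarithm is optimal. This yields necessary and sufficient conditions for existence under a given doubling directing measure, for existence under all directing measures, and for continuity in a covariate.

## 1 Introduction

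Many Bayesian non-parametric priors for related populations are built from dependent completely random measures. In the *compound random measures* (CoRMs) of Griffin and Leisen (2017), the components share the jumps of a directing Lévy process and rescale them by random scores. Regression and time series models need one component for each value of a covariate, so the scores become a stochastic process. Griffin and Leisen (2018) use the exponential of a Gaussian process, and Ranganath and Blei (2018) also let the weights depend on a Gaussian process.

Riva Palacio and Leisen (2018) asked when a score distribution and a directing measure define a CoRM with $d$ components. Their Theorem 1 proposes tail conditions for the marginals, first for a given directing measure and then for an arbitrary one. Their Theorem 2 passes from the marginals to the vector, through a bound which diverges with $d$. The tail conditions need a correction, see Section 3, but the finite-dimensional problem is now well understood. Barndorff-Nielsen, Rosiński and Thorbjørnsen (2008) determine when a scale mixture of Lévy measures on $\mathbb R^d$ is a Lévy measure. Riva-Palacio and Leisen (2021, Theorem 5) prove that scores with finite means always define a CoRM.

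With infinitely many components, the question becomes one of sample boundedness for a positive infinitely divisible process. The usual integrability condition, written for the supremum norm, is still sufficient. It is also necessary for stable directing measures, see Samorodnitsky and Taqqu (1994, Chapter 10), but not in general. Marcus and Rosiński (2005) give sufficient conditions through majorizing measures. The lower bounds of Talagrand (1993) leave the positive processes as the remaining case. For these, Bednorz, Martynek and Meller (2022), building on Park and Pham (2024), prove that large suprema admit small covers, but do not construct the covers.

In this paper we give explicit criteria for any countable number of components, when the scores are monotone transforms of Gaussian processes with arbitrary means and covariances. The criteria involve only the one-dimensional marginals of the scores and the law of their supremum. They rest on a new dimension-free bound for the number of Gaussian points in a family of half-spaces. The closest estimate we know, due to Bartl and Mendelson (2023), depends on Talagrand's $\gamma_1$ functional of the normal vectors. Ours is one-sided, but its error term depends only on the expected number of points in the union of the half-spaces.

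Section 2 fixes the notation. Section 3 states the main results and gives examples. Section 4 treats optimality and continuity, and Section 5 concludes. The proofs are collected in the supplementary material.

## 2 Preliminaries

Let $\mathbb X$ be a Polish space. A *directing Lévy measure* is a measure $\nu^\star$ on $(0,\infty)\times\mathbb X$ such that $\int_{(0,\infty)\times X}\min\{1,z\}\,\nu^\star(dz,dx)<\infty$ for each bounded Borel set $X$. Except in Section 4.2, $T$ is a finite or countable set.

**Definition 1.** Let $(z_i,x_i)$ be the points of a Poisson process with intensity $\nu^\star$. Independently, let $(S_{i,t})_{t\in T}$ be i.i.d. copies of a non-negative *score process* $S=(S_t)_{t\in T}$. The associated CoRM is the family
$$\mu_t=\sum_i z_iS_{i,t}\,\delta_{x_i},\qquad t\in T.$$
It *exists uniformly* on $X$ if $\sup_t\mu_t(X)<\infty$ almost surely.

From now on we fix a bounded set $X$, keep only the points with $x_i\in X$, and assume that $\rho=\nu^\star(\cdot\times X)$ is not zero. Homogeneity of $\nu^\star$ is not needed. Put $\bar S=\sup_tS_t$ and $U(y)=\rho((y,\infty))$, and define
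$$m_t=\int\mathbb E\min\{1,zS_t\}\,\rho(dz),\qquad N(y)=\int\mathbb P(z\bar S>y)\,\rho(dz).$$
For the supremum norm, the usual integrability condition on the Lévy intensity reads
$$\bar S<\infty\ \text{ a.s.}\qquad\text{and}\qquad\int\mathbb E\min\{1,z\bar S\}\,\rho(dz)=\int_0^1N(y)\,dy<\infty.\tag{1}$$
By Campbell's theorem, see Kingman (1993), condition (1) holds if and only if $\sum_iz_i\bar S_i<\infty$ almost surely. Hence it implies uniform existence, and the two are equivalent when $T$ is finite.

**Definition 2.** The score process is *latent Gaussian* if it can be realized as
$$S_t=\sum_{l=1}^d\mathbb 1_{\{t\in T_l\}}\,\varphi_l(G^l_t),$$
where $d<\infty$, $T_l\subset T$, each $\varphi_l:\mathbb R\to[0,\infty)$ is non-decreasing, and each $G^l$ is a Gaussian process. The means, the covariances and the dependence between $G^1,\dots,G^d$ are arbitrary.

Let $\Phi$ be the standard normal distribution function. The case $d=1$ covers log-Gaussian scores, with $\varphi=\exp$. It also covers Gaussian copula scores with any common marginal $F$, with $\varphi=F^{-1}\circ\Phi$. Taking $T_l=\{l\}$ and using quantile transforms, we see that every $d$-variate score distribution is latent Gaussian.

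**Definition 3.** The measure $\rho$ is *doubling* if $U(y/2)\le 2^pU(y)$ for all $0<y\le y_0$, for some $p,y_0>0$.

Every $\rho$ whose tail integral is regularly varying at zero, with any index in $[0,1]$, is doubling.

## 3 Integrability conditions

We address the two existence questions in turn:

1. for a given directing measure, see Theorem 1 and Corollary 1;
2. for all directing measures simultaneously, see Theorem 2.

The first is answered in terms of the marginal condition
$$\sup_{t\in T}m_t<\infty\tag{2}$$
and the tail condition
$$\bar S<\infty\ \text{ a.s.}\qquad\text{and}\qquad N(y)<\infty\ \text{ for some }y>0.\tag{3}$$

**Theorem 1.**

*(a) For any scores, uniform existence implies (2) and (3).*

*(b) Let the scores be latent Gaussian and let $\rho$ be arbitrary. The CoRM exists uniformly if (2) and (3) hold and*
$$\int_0^1\log^2\big(e+N(y)\big)\,dy<\infty.\tag{4}$$

*(c) Let the scores be latent Gaussian and let $\rho$ be doubling. The CoRM exists uniformly if and only if (2) holds, $\bar S<\infty$ almost surely, and*
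$$\int_{(0,1)}\mathbb P\Big(\bar S\ge\frac1z\Big)\rho(dz)<\infty.\tag{5}$$

For finite $T$ we recover the known criterion.

**Corollary 1.** *A CoRM with finitely many components and any score distribution satisfies (1) if and only if every $m_t$ is finite.*

Theorem 1 of Riva Palacio and Leisen (2018), as stated in the arXiv version, asserts that $m_t<\infty$ is equivalent to the two conditions
$$\int_{(0,1)}\mathbb P(S_t\ge1/z)\,\rho(dz)<\infty,\qquad\int_{[1,\infty)}z\,\mathbb P(S_t\le1/z)\,\rho(dz)<\infty.$$
Neither implication holds in general. For $a>0$ consider the doubling measure
$$\rho_a(dz)=z^{-2}\big(\log(1/z)\big)^{-1-a}\,\mathbb 1_{\{z<1/e\}}\,dz.$$
If $\rho=\rho_1$ and $\mathbb P(S_t>s)=1/s$ for $s\ge1$, both conditions hold. However, $\mathbb E\min\{1,zS_t\}=z(1+\log(1/z))$ for $z<1$, so $m_t=\infty$. Conversely, take a $\sigma$-stable directing measure and Gamma scores of shape $\alpha<1-\sigma$. Then $m_t<\infty$, although the second condition fails. Theorem 1(c) shows that the first condition, applied to $\bar S$, is exactly what must be added to (2) in infinite dimension.

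**Theorem 2.** *Latent Gaussian scores give a uniformly existing CoRM for every directing Lévy measure if and only if*
$$\sup_t\mathbb E S_t<\infty\qquad\text{and}\qquad\sup_{s>0}s\,\mathbb P(\bar S>s)<\infty.$$

In comparison, (1) holds for every directing measure only when $\mathbb E\bar S<\infty$. For a fixed $\rho$ whose tail is regularly varying with index below one, the integrals in (1) and (5) converge together, by Karamata's theorem. At index one they need not, as the first example shows.

**Example 1: Fractional log-Gaussian scores.** Let $B$ be a fractional Brownian motion with Hurst index $H\in(0,1)$, and let $S_t=\exp(B_t-t^{2H}/2)$ for rational $t\ge0$. Then $\mathbb ES_t=1$, so (2) always holds. The asymptotic formula of Hüsler and Piterbarg (1999) for self-similar Gaussian processes with a power drift gives
$$\mathbb P(\bar S>s)\asymp s^{-1}(\log s)^{\frac1{2H}-1},\qquad s\to\infty.$$
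Thus $\mathbb E\bar S=\infty$ for every $H$. Nevertheless, by Theorem 2, the CoRM exists uniformly for every directing measure if and only if $H\ge1/2$. For $\rho=\rho_a$, it exists uniformly if and only if $a>\frac1{2H}-1$, whereas (1) requires $a>\frac1{2H}$.

**Example 2: Gaussian copula scores.** Let $G$ be a standard stationary Ornstein–Uhlenbeck process, and let $S_t=F^{-1}(\Phi(G_t))$ for rational $t\in[0,1]$. Suppose that $F$ has unbounded support and write $\bar F=1-F$. By Pickands (1969), $\mathbb P(\sup_tG_t>u)\asymp u^2(1-\Phi(u))$ as $u\to\infty$. Therefore $\mathbb P(\bar S>s)\asymp\bar F(s)\log(1/\bar F(s))$. The CoRM thus exists uniformly for every directing measure if and only if $F$ has a finite mean and $\bar F(s)=O(1/(s\log s))$. This includes $\bar F(s)\sim1/(s\log^2s)$, for which $\mathbb E\bar S=\infty$.

## 4 Further properties

We first examine whether the hypotheses of Theorem 1 can be relaxed. We then consider CoRMs indexed by a continuous covariate.

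### 4.1 Optimality

The squared logarithm in (4) cannot be replaced by any function of smaller order.

**Theorem 3.** *Let $\gamma:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\gamma(n)=o(\log^2n)$ as $n\to\infty$. There are a directing measure and Gaussian copula scores with a common marginal such that (2) and (3) hold and $\int_0^1\gamma(N(y))\,dy<\infty$, but the CoRM does not exist uniformly.*

In particular, the doubling hypothesis cannot be dropped from Theorem 1(c). The Gaussian structure cannot be dropped either.

**Example 3: Scores for which (1) is necessary.** Let $W$ be any finite non-negative random variable, and let $V$ be independent and uniform on $[0,1]$. Let $T$ consist of the pairs $(A,k)$, where $k\in\mathbb N$ and $A$ is a finite union of rational intervals of total length at most $1/k$. Put $S_{(A,k)}=W\mathbb 1_{\{V\in A,\,W\le k\}}$. Then $\mathbb ES_t\le1$ and $\bar S=W$. Every finite set can be covered by such an $A$, so $\sup_t\mu_t(X)=\sum_iz_iW_i$. Uniform existence is therefore equivalent to (1).

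### 4.2 Continuity in the covariate

**Theorem 4.** *Let $T$ be a compact metric space and let $\rho$ be doubling. Suppose that $S$ has continuous paths and is latent Gaussian on a countable dense subset of $T$. Then the restrictions of the $\mu_t$ to $X$ are almost surely finite and continuous in $t$, for the total variation norm, if and only if (5) holds and*
$$\psi_t=\int\mathbb E\big(1-e^{-zS_t}\big)\rho(dz)$$
*is finite and continuous in $t$.*

## 5 Conclusions

For latent Gaussian scores, the marginal laws and the tail of the largest score decide whether a CoRM exists uniformly, however many components it has. This holds for each doubling directing measure, and for the class of all directing measures. For a fixed non-doubling measure we obtain only the sufficient condition (4), which is the best of its form. We do not know whether (2) and (3) alone suffice in that case when the scores are log-Gaussian.

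## 6 Supplementary Material: Proofs

The letter $C$ denotes absolute constants, which may change from line to line. Put $\Psi=1-\Phi$ and $\omega(n)=\min\{n,\log^2(e+n)\}$. The function $\omega$ is increasing and concave on $[0,\infty)$.

The normal hazard rate at $w\ge0$ lies between $w$ and $w+1$, so
$$e^{-y(a+y+1)}\le\frac{\Psi(a+y)}{\Psi(a)}\le e^{-ay-y^2/2},\qquad a,y\ge0.\tag{6}$$
We use two classical results, see Ledoux and Talagrand (1991).

- *Gaussian isoperimetry.* If $\xi$ is a standard Gaussian vector, $F$ is 1-Lipschitz and $\mathbb P(F(\xi)>0)\le\Psi(a)$, then $\mathbb P(F(\xi)>y)\le\Psi(a+y)$ for $y\ge0$.
- *Slepian's inequality.* Let $(Z_\alpha)$ and $(Z'_\alpha)$ be centred Gaussian vectors with equal variances and $\mathbb EZ_\alpha Z_\beta\ge\mathbb EZ'_\alpha Z'_\beta$. For any constants $d_\alpha$, the variable $\max_\alpha(Z_\alpha-d_\alpha)$ is stochastically smaller than $\max_\alpha(Z'_\alpha-d_\alpha)$.

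### 6.1 Gaussian points in half-spaces

**Proposition 1.** *Let $T$ and $J$ be finite. Let $e_t$, $t\in T$, be unit vectors in $\mathbb R^D$, and let $\xi_j$, $j\in J$, be independent standard Gaussian vectors in $\mathbb R^D$. Suppose that the vectors $R_t=(R_{t,j})_{j\in J}$ lie in a subspace $\mathcal V\subset\mathbb R^J$ of dimension at most two. Put*
$$K_t=\#\{j:\langle e_t,\xi_j\rangle>R_{t,j}\},\qquad\lambda_t=\mathbb EK_t,\qquad q_j=\mathbb P\big(\exists t:\langle e_t,\xi_j\rangle>R_{t,j}\big).$$
*If $q_j\le\Psi(1)$ for all $j$ and $\sum_jq_j\le n$, then*
$$\mathbb E\max_t\,(K_t-C\lambda_t)_+\le C\,\omega(n).$$

We need two known facts, whose short proofs we include. The first is the disambiguation theorem of Alon, Hanneke, Holzman and Moran (2021). A family $\mathcal H$ of maps $E\to\{0,1,*\}$ *shatters* $I\subset E$ if every map $I\to\{0,1\}$ is the restriction of a member of $\mathcal H$.

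**Lemma 1.** *Suppose that $|E|=m$ and that $\mathcal H$ shatters no set of eight points. There is a family $\mathcal C$ of at most $(m+1)^{7\log_2(m+1)}$ subsets of $E$ such that, for each $h\in\mathcal H$, some $c\in\mathcal C$ contains $h^{-1}(1)$ and is disjoint from $h^{-1}(0)$.*

*Proof.* Let $s(\mathcal G)$ be the number of sets shattered by $\mathcal G$, so that $s(\mathcal H)\le(m+1)^7$. For a point $p$ and $b\in\{0,1\}$ put $\mathcal G_b=\{h\in\mathcal G:h(p)=b\}$. Sets shattered by $\mathcal G_b$ do not contain $p$. If both $\mathcal G_0$ and $\mathcal G_1$ shatter $I$, then $\mathcal G$ shatters $I\cup\{p\}$. Hence $s(\mathcal G)\ge s(\mathcal G_0)+s(\mathcal G_1)$.

Given $h$, start from $\mathcal G=\mathcal H$ and visit the points in a fixed order. At $p$, choose $b$ maximizing $s(\mathcal G_b)$, with a fixed rule for ties. If $h(p)\ne1-b$, label $p$ with $b$. Otherwise label it with $1-b$ and replace $\mathcal G$ by $\mathcal G_{1-b}$. Let $c$ be the set of points labelled 1.

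Each replacement at least halves $s(\mathcal G)$, and $s(\mathcal G)\ge1$ because $h\in\mathcal G$. So there are at most $7\log_2(m+1)$ replacements, and their positions determine $c$. ∎

The second fact follows from the form of the density of a Gaussian maximum, as in Chernozhukov, Chetverikov and Kato (2015).

**Lemma 2.** *Let $M=\max_t\langle e_t,\xi\rangle$, for finitely many unit vectors $e_t$ and a standard Gaussian vector $\xi$. If $\mathbb P(M>r)\le\Psi(a)$, then for $s>0$*
$$\mathbb Ee^{sM-s^2/2}\le\frac{\Psi(a)}{\Psi(r)}+e^{s(r-a)}.$$

*Proof.* We may assume that the $e_t$ are distinct. Write $\xi=we_t+\xi^\perp$ with $\xi^\perp\perp e_t$. The index $t$ attains the maximum when $\langle e_{t'},\xi^\perp\rangle\le w(1-\langle e_{t'},e_t\rangle)$ for all $t'$, an event which increases with $w$. So the density of $M$ is the standard normal density times a non-decreasing function, and $\mathbb P(M>y)/\Psi(y)$ is non-decreasing.

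Using this for $y\le r$, and isoperimetry for $y\ge r$, we get
$$\mathbb P(M>y)\le\frac{\Psi(a)}{\Psi(r)}\Psi(y)+\Psi(y-r+a),\qquad y\in\mathbb R.$$
Now integrate against $se^{sy}dy$. ∎

*Proof of Proposition 1.* Let $F_j(x)=\max_t(\langle e_t,x\rangle-R_{t,j})$ and $\bar K=\#\{j:F_j(\xi_j)>0\}$. Since $K_t\le\bar K$ and $\mathbb E\bar K\le n$, it suffices to prove the bound $CL^2$, where $L=\log(e+n)\ge1$. Define
$$a_j=\Psi^{-1}(q_j),\qquad A_j=a_j+\sqrt L,\qquad\eta_j=40L/A_j.$$
Then $R_{t,j}\ge a_j\ge1$. The variable $F_j(\xi_j)$ has no atoms, so isoperimetry and (6) give
$$\mathbb P(F_j(\xi_j)\ge y)\le\Psi(a_j+y)\le q_j\,e^{L/2-A_jy},\qquad y\ge0.\tag{7}$$
Call $j$ *far* for $t$ if $R_{t,j}>a_j+2\eta_j$, and *near* otherwise. Split $K_t=K_t^{\rm far}+K_t^{\rm near}$ accordingly.

**Step 1: a reflection rules out shattering.** Take two independent copies of the sample, indexed by $p=(j,0)$ and $p=(j,1)$, the first being the original one. Quantities attached to $j$ are also attached to $p$. Put $u_t(p)=\langle e_t,\xi_p\rangle-R_{t,p}$ and
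$$h_t(p)=\begin{cases}1&\text{if }u_t(p)>0,\\0&\text{if }u_t(p)\le-\eta_p,\\ *&\text{otherwise.}\end{cases}$$
We claim that
$$\mathbb P\big(\{h_t\}_{t\in T}\text{ shatters some set of eight points}\big)\le e^{-3L}.\tag{8}$$

Fix a set $I$ of eight indices. Let $P$ be the orthogonal projection of $\mathbb R^I$ onto the span of the vectors $(R_{t,p})_{p\in I}$. Its trace is at most 2, so $P_{p_0p_0}\le1/4$ for some $p_0$. The matrix $O=2P-\mathrm{Id}$ is orthogonal, fixes these vectors, and has $O_{p_0p_0}\le-1/2$.

The vectors $\tilde\xi_p=\sum_{p'\in I}O_{pp'}\xi_{p'}$ are again independent and standard Gaussian, and $(Ou_t)(p)=\langle e_t,\tilde\xi_p\rangle-R_{t,p}$. Consequently,
$$(Ou)(p)\le F_p(\tilde\xi_p)\qquad\text{for all }p\in I\text{ and all }u\in\operatorname{conv}\{u_t|_I:t\in T\}.$$

If $I$ is shattered, this convex hull contains the box $\prod_{p\in I}[-\eta_p,0]$. Indeed, given $v\in\mathbb R^I$, choose $t$ with $h_t(p)=\mathbb 1_{\{v_p\ge0\}}$ on $I$. Then $\langle v,u_t\rangle$ is at least the maximum of $\langle v,\cdot\rangle$ on the box.

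Taking $u=0$ gives $F_p(\tilde\xi_p)\ge0$ for all $p\in I$. Taking $u=-\eta_{p_0}\mathbb 1_{\{p_0\}}$ gives $F_{p_0}(\tilde\xi_{p_0})\ge\eta_{p_0}/2$. By independence and (7),
$$\mathbb P(I\text{ is shattered})\le e^{L/2-20L}\prod_{p\in I}q_p.$$
The products sum over $I$ to at most $(2n)^8\le e^{16L}$, which proves (8).

**Step 2: far indices.** We use the double sample argument of Vapnik and Chervonenkis (1971). Let $\mathcal E$ be the event that some $t$ has $K_t^{\rm far}\ge k$ and $h_t(j,1)=0$ for all $j$ far for $t$. For fixed $t$, the latter requirement fails with probability at most $\sum_j\Psi(a_j+\eta_j)\le1/2$, by (7). Conditioning on the original sample, we get
$$\mathbb P(\max_tK_t^{\rm far}\ge k)\le2\,\mathbb P(\mathcal E).$$

Let $E=\{p:F_p(\xi_p)>0\}$. Call the double sample *good* if no eight points are shattered and $|E|\le e^{4L}$. By (8) and Markov's inequality, it fails to be good with probability at most $3e^{-3L}$.

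For a good sample, apply Lemma 1 to the restrictions of the $h_t$ to $E$. The sets $B_t=\{p\in E:p\text{ is far for }t\}$ are determined by the position of $R_t\in\mathcal V$ relative to $|E|$ half-planes, so there are at most $C(|E|+1)^2$ of them. Hence there are at most $e^{CL^2}$ sets of the form $c\cap B_t$ with $c\in\mathcal C$.

Now exchange $\xi_{(j,0)}$ and $\xi_{(j,1)}$ with probability $1/2$, independently for each $j$. This preserves the law of the double sample. If $\mathcal E$ holds after the exchange, then one of the sets $c\cap B_t$ has at least $k$ points and has been sent entirely into $J\times\{0\}$. For a fixed set, this has probability at most $2^{-k}$. Thus
$$\mathbb P(\mathcal E)\le3e^{-3L}+e^{CL^2}2^{-k}\le4e^{-3L}$$
for a suitable $k\le CL^2$. Since $\mathbb E\bar K^2\le n+n^2\le e^{2L}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\max_tK^{\rm far}_t\le k+\big(8e^{-3L}e^{2L}\big)^{1/2}\le CL^2.\tag{9}$$

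**Step 3: common thresholds for near indices.** For an integer $k\ge4$ and $\Lambda>0$, let $\mathcal N(k,\Lambda)$ be the event that some $t$ has $\lambda_t\le\Lambda$ and $K_t^{\rm near}\ge k+3$. We shall prove that, for an absolute constant $C_1\ge1$,
$$\mathbb P(\mathcal N(k,\Lambda))\le\exp\big(C_1L-\sqrt k+C_1\Lambda/\sqrt k\big).\tag{10}$$

Suppose that the event occurs for $t$, and let $I_t$ be the set of indices counted by $K_t^{\rm near}$. There are $j_0,j_1,j_2\in I_t$, not necessarily distinct, such that every $j\in I_t$ satisfies
$$A_j\le A_{j_0}\qquad\text{and}\qquad A_j|v_j|\le A_{j_1}|v_{j_1}|+A_{j_2}|v_{j_2}|\quad\text{for all }v\in\mathcal V.\tag{11}$$
For the second property, choose among the functionals $v\mapsto A_jv_j$, $j\in I_t$, a basis of their span with the largest absolute determinant, and apply Cramer's rule.

Now fix a deterministic triple $(j_0,j_1,j_2)$. Consider the $t$ with $\lambda_t\le\Lambda$ for which these three indices are near. For such $t$, the numbers $A_{j_l}(R_{t,j_l}-a_{j_l})$, $l=1,2$, lie in $[0,80L]$. So we may divide these $t$ into at most $(81L)^2$ classes, in each of which both numbers vary by at most 1.

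Fix a class $T'$. Let $J'$ consist of the $j\notin\{j_0,j_1,j_2\}$ which satisfy (11) and are near for some $t\in T'$. For $j\in J'$ put $r_j=\min_{t\in T'}R_{t,j}$. Then
$$1\le r_j\le a_j+2\eta_j\le81A_j,\qquad r_j\le R_{t,j}\le r_j+2/A_j\quad(t\in T').$$
By (6), it follows that
$$\sum_{j\in J'}\Psi(r_j)\le C\Lambda.\tag{12}$$

Let $\mathcal A$ be the event that there are $t\in T'$ and $I\subset J'$, with $|I|=k$, such that $\langle e_t,\xi_j\rangle>r_j$ for all $j\in I$. If $\mathcal N(k,\Lambda)$ occurs, then for some triple and some class, $\mathcal A$ occurs and $F_j(\xi_j)>0$ for $j\in\{j_0,j_1,j_2\}$. These two events are independent. The probabilities of the second sum, over all triples, to at most $n^3+3n^2+n\le e^{3L}$. So (10) will follow from
$$\mathbb P(\mathcal A)\le\exp\big(CL-\sqrt k+C\Lambda/\sqrt k\big).\tag{13}$$

**Step 4: proof of (13).** We may assume that $|J'|\ge k$. Put $s=81A_{j_0}$. For $I\subset J'$ with $|I|=k$, define $b^I\in\mathbb R^{J'}$ by $b^I_j=r_j\mathbb 1_{\{j\in I\}}/(s\sqrt k)$, so that $\|b^I\|_2\le1$. Following Gordon (1985), consider
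$$Z_{t,I}=\sum_jb_j^I\langle e_t,\xi_j\rangle+g_0,\qquad Z'_{t,I}=\sum_jb^I_jg_j+\langle e_t,\xi\rangle,$$
where $g_0$, the $g_j$ and the vector $\xi$ are new independent standard Gaussians. The covariance of $Z$ minus that of $Z'$ is
$$\big(1-\langle b^I,b^{I'}\rangle\big)\big(1-\langle e_t,e_{t'}\rangle\big),$$
which is non-negative and vanishes on the diagonal.

Apply Slepian's inequality with $d_{t,I}=\sum_jb^I_jr_j$, take exponential moments of order $s$, and divide by $\mathbb Ee^{sg_0}=e^{s^2/2}$. With $M=\max_{t\in T'}\langle e_t,\xi\rangle$, we obtain
$$\begin{aligned}\mathbb P(\mathcal A)&\le\mathbb E\exp\Big(s\max_{t,I}\sum_jb_j^I\big(\langle e_t,\xi_j\rangle-r_j\big)\Big)\\&\le\mathbb Ee^{sM-s^2/2}\cdot\mathbb E\exp\Big(\frac1{\sqrt k}\max_I\sum_{j\in I}r_j(g_j-r_j)\Big).\end{aligned}$$

Since $j_0$ is near for every $t\in T'$, Lemma 2 applies with $a=a_{j_0}$ and $r=a_{j_0}+2\eta_{j_0}\le s$. By (6), the first factor is at most $2\exp(2\eta_{j_0}(s+1))\le e^{CL}$.

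For the second factor, put $V_j=(r_j(g_j-r_j)+1)_+$. The maximum over $I$ is at most $-k+\sum_{j\in J'}V_j$. Because $r_j\ge1$, inequality (6) gives
$$\mathbb P(V_j>w)=\Psi\Big(r_j+\frac{w-1}{r_j}\Big)\le e^{3-w}\,\Psi(r_j),\qquad w\ge0.$$
As $k\ge4$, this implies $\mathbb Ee^{V_j/\sqrt k}\le1+2e^3\Psi(r_j)/\sqrt k$. By independence and (12), the second factor is at most $\exp(-\sqrt k+C\Lambda/\sqrt k)$. This proves (13), and hence (10).

**Step 5: conclusion.** Put $k_0=\lceil16C_1^2L^2\rceil$ and $\mathcal N_k=\mathcal N(k,k/(4C_1))$. By (10), $\mathbb P(\mathcal N_k)\le e^{-\sqrt k/2}$ for $k\ge k_0$. If $K_t^{\rm near}=k+3$ with $k\ge k_0$, then either $4C_1\lambda_t>k$ or $\mathcal N_k$ occurs. Therefore
$$\mathbb E\max_t\,(K_t^{\rm near}-4C_1\lambda_t)_+\le k_0+3+\sum_{k\ge k_0}(k+3)e^{-\sqrt k/2}\le CL^2.$$
Together with (9), this proves the proposition. ∎

### 6.2 Proof of Theorem 1

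Write $Y_t=\mu_t(X)$ and $\bar Y=\sup_tY_t$.

**(a)** With $\psi_t$ as in Theorem 4, we have $e^{-\psi_t}=\mathbb Ee^{-Y_t}\ge\mathbb Ee^{-\bar Y}>0$. Since $m_t\le2\psi_t$, condition (2) follows. Next, $\sup_iz_i\bar S_i\le\bar Y$, so $\mathbb P(\bar Y\le y)\le e^{-N(y)}$. Thus $N(y)\to0$ as $y\to\infty$. As $\rho\ne0$, this also forces $\bar S<\infty$ almost surely.

**(b)** Each summand in Definition 2 is dominated by $S$, and so inherits (2), (3) and (4). We may therefore assume that $S_t=\varphi(G_t)$. Choose $b>0$ with $\mathbb P(\bar S>b)\le\Psi(1)$, and put
$$W_t=\sum_i\min\{1,z_iS_{i,t}\}\,\mathbb 1_{\{S_{i,t}>b\}}.$$
Then
$$\bar Y\le b\sum_iz_i+\sum_iz_i\bar S_i\,\mathbb 1_{\{z_i\bar S_i>1\}}+\sup_tW_t.\tag{14}$$
The first sum is finite almost surely. The second has finitely many non-zero terms, since $N$ is non-increasing and (4) gives $N(1)<\infty$. It remains to bound $\sup_tW_t$.

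Condition on the $z_i$, and for the moment keep finitely many indices $i$ and $t$. We have
$$W_t=\int_0^1K_t(y)\,dy,\qquad K_t(y)=\#\big\{i:S_{i,t}>\max\{b,y/z_i\}\big\}.$$
Fix $y$. If $G_t$ is deterministic, then $S_t\le b$ and we discard $t$. For the remaining $t$, write $G_{i,t}=\beta_t+\sigma_t\langle e_t,\xi_i\rangle$, with $\sigma_t>0$, unit vectors $e_t$ and independent standard Gaussian vectors $\xi_i$.

Let $\tau_i=\inf\{w:\varphi(w)>\max\{b,y/z_i\}\}$. The choice of $b$ excludes $\tau_i=-\infty$, and we discard the $i$ with $\tau_i=+\infty$. Almost surely, $K_t(y)$ is then the count in Proposition 1 for the thresholds
$$R_{t,i}=\frac{\tau_i-\beta_t}{\sigma_t}.$$
These vectors lie in the span of $(\tau_i)_i$ and the constant vector. Moreover, $q_i\le\Psi(1)$ and
$$\sum_iq_i\le n(y):=\sum_i\mathbb P(z_i\bar S>y\mid z_i).$$
Put $f_t(z)=\mathbb E\min\{1,zS_t\}$. Integrate Proposition 1 over $y$, and restore all indices by monotone convergence. This gives
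$$\mathbb E\Big[\sup_tW_t\,\Big|\,(z_i)\Big]\le C\sup_t\sum_if_t(z_i)+C\int_0^1\omega(n(y))\,dy.\tag{15}$$

To bound the first term, let $\zeta=\sup_{s>0}\#\{i:z_i>s\}/U(s)$, with $0/0=0$. As a process in $s$, the numerator has the law of $\Pi(U(s))$, where $\Pi$ is a standard Poisson process. Doob's inequality for the reverse martingale $\Pi(u)/u$ gives $\mathbb P(\zeta>x)\le1/x$. Each $f_t$ is continuous and non-decreasing with $f_t(0)=0$, so
$$\sum_if_t(z_i)=\int_0^\infty\#\{i:z_i>s\}\,df_t(s)\le\zeta\int_0^\infty U(s)\,df_t(s)=\zeta\,m_t.\tag{16}$$
For the second term, $\mathbb E\,n(y)=N(y)$, and Jensen's inequality gives
$$\mathbb E\int_0^1\omega(n(y))\,dy\le\int_0^1\omega(N(y))\,dy.\tag{17}$$
By (2) and (4), the right side of (15) is finite almost surely. Hence so is $\bar Y$.

**(c)** Iterating the doubling inequality gives $U(w/\lambda)\le(2\lambda)^p(U(w)+U(y_0))$ for all $w>0$ and $\lambda\ge1$. If $\bar S<\infty$ almost surely, then $N(y)=\mathbb E\,U(y/\bar S)$, and therefore
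$$N(y/\lambda)\le(2\lambda)^p\big(N(y)+U(y_0)\big).$$
So (3) implies that $N$ is finite everywhere and that $N(y)=O(y^{-p})$ as $y\to0$. In particular, (3) implies (4).

The integral in (5) lies between $N(1)-\rho([1,\infty))$ and $N(1/2)$. Hence, when $\bar S<\infty$ almost surely, (5) is equivalent to (3). The claim now follows from (a) and (b). ∎

### 6.3 Proof of Corollary 1

The scores are latent Gaussian, and Markov's inequality gives $N(y)\le y^{-1}\sum_tm_t$ for $y\le1$. Thus (2) implies (3) and (4), and parts (a) and (b) of Theorem 1 apply. ∎

### 6.4 Proof of Theorem 2

Suppose that both suprema are at most $c$. Then $m_t\le\int\min\{1,cz\}\,\rho(dz)$, and
$$N(y)\le\int\min\{1,cz/y\}\,\rho(dz)=O(1/y),\qquad y\to0.$$
So Theorem 1(b) applies to every $\rho$.

For the converse, note that $\rho=\sum_k2^{-k}v_k^{-1}\delta_{v_k}$ satisfies $\int z\,\rho(dz)=1$ for any choice of $v_k>0$.

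If $\sup_t\mathbb ES_t=\infty$, monotone convergence provides $t_k$ and $v_k$ with $\mathbb E\min\{1/v_k,S_{t_k}\}\ge4^k$. Then $m_{t_k}\ge2^k$, and (2) fails.

If the second supremum is infinite, choose $s_k$ with $s_k\mathbb P(\bar S>s_k)\ge k2^k$, and put $v_k=k/s_k$. For every $y$,
$$N(y)\ge\sum_{k\ge y}2^{-k}\,\frac{s_k}{k}\,\mathbb P(\bar S>s_k)=\infty,$$
and (3) fails. In both cases Theorem 1(a) excludes uniform existence. ∎

### 6.5 Proof of Theorem 3

**Construction.** Let $g$ be standard normal. Let $\xi_r\in\mathbb R^{D_r}$, $r\ge1$, be standard Gaussian vectors, independent of each other and of $g$. The index set is the disjoint union of the cubes $T_r=\{-1,1\}^{D_r}$. With $\kappa=\sqrt{2/\pi}$, define the standard normal variables
$$G_t=\alpha_rg+\frac{w_r}{\kappa D_r}\langle t,\xi_r\rangle,\qquad\alpha_r=\Big(1-\frac{w_r^2}{\kappa^2D_r}\Big)^{1/2},\qquad t\in T_r.$$
Start from $\varepsilon_0=w_0=v_0=1$ and $R_0=c_0=s_0=k_0=0$. At stage $r$, choose the parameters in the following order.

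1. Choose an integer $k_r>k_{r-1}$, and put $L_r=12r\sqrt{k_r}$ and $\varepsilon_r=2^r/k_r$. Take $k_r$ so large that
$$\varepsilon_r\le\varepsilon_{r-1}/2,\qquad\sum_{l<r}|T_l|\le e^{L_r},\qquad\varepsilon_r\,\gamma(3e^{7L_r})\le2^{-r}.$$
The last requirement can be met because $\varepsilon_rL_r^2$ does not depend on $k_r$.

2. Choose $R_r\ge R_{r-1}+2$ so large that $w_r:=L_r/R_r\le w_{r-1}$ and $c_{r-1}e^{5L_r}\Psi(R_r)\le2^{-r}$. Put $c_r=4^{-r}k_r/\Psi(R_r)$ and $R_r'=R_r-w_r/(2\sqrt{k_r})$.

3. Choose $v_r\in(0,v_{r-1})$ so small that $c_rv_r(1+s_{r-1})\le2^{-r}$ and $s_r:=\varepsilon_r/v_r>s_{r-1}$.

4. Choose $D_r$ so large that $\alpha_r>0$ and the following two properties hold.
   - (i) $\mathbb P(\max_{t\in T_r}G_t>g+2w_r)\le2^{-r}\Psi(R_r)$.
   - (ii) Let $\xi^1,\dots,\xi^{k_r}$ be independent copies of $\xi_r$, and let $t$ be the vector of signs of their sum. With probability at least $3/4$, we have $\alpha_rR_r'+w_r\langle t,\xi^i\rangle/(\kappa D_r)>R_r$ for all $i\le k_r$.

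The last choice is possible by the law of large numbers. Indeed, as $D_r\to\infty$, we have $\alpha_r\to1$, $\max_{T_r}G_t\to g+w_r$ and $\langle t,\xi^i\rangle/(\kappa D_r)\to1/\sqrt{k_r}$ in probability.

Let $\rho=\sum_rc_r\delta_{v_r}$, which satisfies $\int z\,\rho(dz)\le1$. Let $S_t=\varphi(G_t)$, where $\varphi=0$ on $(-\infty,R_1]$ and $\varphi=s_r$ on $(R_r,R_{r+1}]$.

**The integrability conditions hold.** Put $p_r=\mathbb P(\sup_tG_t>R_r)$. Use a union bound on the cubes with $l<r$, and property (i) on the others. By (6),
$$p_r\le e^{L_r}\Psi(R_r)+\Psi(R_r-2w_r)+\Psi(R_r)\le(e^{L_r}+e^{4L_r}+1)\Psi(R_r)\le e^{5L_r}\Psi(R_r).$$
Also $\sup_tG_t<\infty$ almost surely, by (i) and the Borel–Cantelli lemma. Hence $\bar S<\infty$ almost surely. Next,
$$\mathbb P(v_r\bar S>y)\le\mathbb 1_{\{y<v_rs_{r-1}\}}+p_r\mathbb 1_{\{y<\varepsilon_r\}}+p_{r+1}.$$
Since $\sum_rc_rp_{r+1}\le1$, it follows that $N\le N_1+N_2+1$, where
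$$N_1(y)=\sum_rc_r\mathbb 1_{\{y<v_rs_{r-1}\}},\qquad N_2(y)=\sum_rc_rp_r\mathbb 1_{\{y<\varepsilon_r\}}.$$
Here $\int_0^\infty N_1\le1$. Moreover, $N_2$ vanishes on $[\varepsilon_1,\infty)$, and $N_2\le rk_re^{5L_r}\le e^{7L_r}$ on $[\varepsilon_{r+1},\varepsilon_r)$. So (3) holds.

We have $\gamma(N)\le\gamma(3N_1)+\gamma(3N_2)+\gamma(3)$. The first term is integrable on $(0,1)$ because $\gamma$ grows at most linearly. The second is integrable by the choice of $k_r$. Finally, (2) holds because
$$m_t\le\sum_rc_r\big(v_rs_{r-1}+\varepsilon_r\Psi(R_r)+\Psi(R_{r+1})\big)\le3.$$

**Uniform existence fails.** Let $g_i$ be the copy of $g$ attached to the $i$-th Poisson point. The number of points with $z_i=v_r$ and $g_i>R_r'$ is Poisson with mean $c_r\Psi(R_r')$. Since $R_r-R_r'=6r/R_r\le R_r/2$, inequality (6) shows that this mean is at least $4^{-r}e^{3r}k_r\ge5k_r$. By Chebyshev's inequality, there are at least $k_r$ such points with probability at least $1/2$.

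Select $k_r$ of them without looking at their copies of $\xi_r$. By (ii), with conditional probability at least $3/4$, a single $t\in T_r$ satisfies $G_{i,t}>R_r$ for all the selected points. In that case $\mu_t(X)\ge k_rv_rs_r=2^r$. Thus $\mathbb P(\sup_t\mu_t(X)\ge2^r)\ge3/8$ for every $r$, and the supremum is infinite with positive probability. ∎

### 6.6 Proof of Theorem 4

Suppose that the measures are almost surely finite and continuous in $t$. Then $Y_t=\mu_t(X)$ is continuous, and so bounded. Theorem 1(c) gives (5). Also $e^{-\psi_t}=\mathbb Ee^{-Y_t}$ is positive and continuous.

Conversely, use a superscript $\varepsilon$ for the quantities built from the restriction of $\rho$ to $(0,\varepsilon]$. The function $\psi_t-\psi_t^\varepsilon$ is continuous by bounded convergence. So the $\psi_t^\varepsilon$ are continuous, and they decrease to zero as $\varepsilon\downarrow0$. By Dini's theorem,
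$$\sup_tm_t^\varepsilon\le2\sup_t\psi_t^\varepsilon\to0.$$
As in the proof of Theorem 1(c), condition (5) implies (4) and the finiteness of $N$. Hence $\int_0^1\omega(N^\varepsilon(y))\,dy\to0$ by dominated convergence.

Apply (14)–(17) to the jumps $z_i\le\varepsilon$, on the countable dense subset, for each summand in Definition 2. The first two terms of (14) tend to zero almost surely. The right side of (15) tends to zero in probability, because the bound $\mathbb P(\zeta^\varepsilon>x)\le1/x$ does not depend on $\varepsilon$. Thus the supremum of $Y_t^\varepsilon$ over the dense subset tends to zero in probability, and almost surely by monotonicity.

Since $Y_t^\varepsilon$ is lower semicontinuous in $t$, this is also its supremum over $T$. Therefore the finite sums $\sum_{z_i>\varepsilon}z_iS_{i,t}\delta_{x_i}$ converge in total variation, uniformly in $t$, to the restriction of $\mu_t$ to $X$. Each finite sum is continuous in $t$, and hence so is the limit. ∎
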